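# Exact Feasibility Guarantees for Robust Optimization with Many Predicted Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust optimization problem has $m$ uncertain parameters, each predicted from its own features using $n$ past examples. How likely can we make it that the robust solution is feasible? For noiseless labels and model classes of pseudo-dimension $d$, we find the minimax probability exactly. For real labels it is $\binom nd/\binom{n+m}d$, and for finitely many labels we find the whole tradeoff with the number of scenarios in the uncertainty set. The same formula at negative $m$ governs guarantees that hold with high probability over the training sample. It is attained by repeatedly deleting a training example that the others predict correctly. This procedure applies to any learning algorithm and any distribution, noisy or not, with no complexity or stability assumption. It follows that the Campi–Garatti sample size for convex programs is the asymptotically exact sample complexity of PAC learning with randomized predictions.

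## 1. Introduction

Many decisions rest on a large number of forecasts, and fail if one of them is wrong. Tulabandhula and Rudin [19] proposed to learn an uncertainty set for each forecast and to optimize robustly over the product of these sets. They asked how much data is needed before the resulting policy can be trusted. We take up that question. What is the best possible probability of feasibility? How does it depend on the number of forecasts? Can it be certified for a learning algorithm about which we know nothing?

For illustration, suppose a distributor must plan tomorrow's deliveries to $m$ stores. The demand at each store is predicted from local features by a model fitted to $n$ past records. The plan is feasible if every demand falls in its predicted set. There are several ways to obtain a guarantee.

* **Using uniform convergence.** Theorem 4.1 of [19] gives, with confidence $1-\delta$, the guarantee $\big(1-\text{training error}-2\mathcal R-\sqrt{\log(1/\delta)/2n}\big)^m$, where $\mathcal R$ is a Rademacher average. This decays exponentially in $m$ and needs $n$ of order $m^2$.
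* **Using convexity.** If the model solves a convex program in $d$ variables, its error is stochastically at most a $\mathrm{Beta}(d,n-d+1)$ variable [7]. Most model classes are not of this form.
* **Using held-out data.** This works for any algorithm. At a fixed error rate, however, precision $n^{-1/2}$ costs a constant fraction of the sample.
* **Using leave-one-out errors, as we do here.** We use one identity in two directions.

**(a)** Going forward, we predict the $m$ parameters jointly. This gives the minimax probability of feasibility, which is about $(n/(n+m))^d$.

**(b)** Going backward, we delete correctly predicted training examples one at a time. An algorithm with at most $d$ leave-one-out errors then receives the Chernoff bound of a model that made $d$ errors on $n$ *fresh* test examples. At a fixed error rate, about $\sqrt n$ deletions are sufficient and necessary.

Take noiseless labels with $d=5$, $n=10^4$, $m=100$ and $\delta=0.05$. The bound of [19] is below $0.30$ even if $\mathcal R=0$. Approach (a) gives $0.95$ on average, and approach (b) gives $0.87$ with confidence $1-\delta$.

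Section 2 reviews earlier work and Section 3 describes the constructions. Sections 4 and 5 state the guarantees, and Section 6 shows that they are optimal. Section 7 contains the proofs.

## 2. Background Literature

For a single prediction, the one-inclusion algorithm of Haussler, Littlestone and Warmuth [11] errs with probability at most $d/(n+1)$. Rubinstein, Bartlett and Rubinstein [18] found the sharp form of this bound. Iterating their inequality gives the binary, one-scenario case of Theorem 4.1. Our general proof uses standard monomials, a known tool for Sauer-type lemmas [4]. Pabbaraju [17] recently used related linear algebra for one-step multiclass prediction. Conformal methods for batches [9, 14] give joint coverage, but not minimax values for a model class.

The order $(d+\log(1/\delta))/\varepsilon$ of the PAC sample complexity is due to Hanneke [10]. The sharper bounds of scenario optimization need convexity [7], or a consistency property of the algorithm [8]. Few leave-one-out errors alone do not give an algorithm a high-probability guarantee. This fails for one-inclusion algorithms [1] and for full conformal prediction [5]. Known remedies include sample splitting [21] and stability assumptions [15].

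The closest work is that of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [2]; see also [16] for the agnostic case. They average predictors trained on prefixes of the sample, as in progressive validation [6]. They control the average by a forward and a reverse martingale, and the reverse-time viewpoint also appears in Vovk [20]. We borrow both the averaging and this viewpoint. The new step is to choose the order of the sample so that the predictors make no mistakes along it, which removes the fluctuations of both martingales. We pay for this choice with a sequential importance weight, as in Knuth [13].

## 3. Formulation

Examples $z=(x,y)\in\mathcal X\times\mathcal Y$, with $\mathcal Y\subseteq\mathbb R$, are i.i.d. unless stated otherwise. We observe a sample $S=(z^1,\dots,z^n)$ and the features $\tilde x^1,\dots,\tilde x^m$ of $m$ new examples. Their labels form the uncertain vector $\mathbf u=(\tilde y^1,\dots,\tilde y^m)$. As in [19], we construct a set $\mathcal U$ and solve
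$$\min_\pi\ \max_{\mathbf u'\in\mathcal U}f(\pi,\mathbf u')\quad\text{s.t.}\quad F(\pi,\mathbf u')\in\mathcal K\ \text{ for all }\mathbf u'\in\mathcal U .$$
Whatever $f$, $F$ and $\mathcal K$ are, a solution is feasible for the true parameters when $\mathbf u\in\mathcal U$. Our statements concern this event.

The *pseudo-dimension* of a class $\mathcal B_0$ of models $\beta:\mathcal X\to\mathbb R$ is the largest $d$ for which there are pairs $(x^i,\theta^i)_{i\le d}$ such that $(\mathbf 1[\beta(x^i)\ge\theta^i])_{i\le d}$ takes all $2^d$ values as $\beta$ varies. For binary models it is the VC dimension. Data are *noiseless* if one model in $\mathcal B_0$ gives all their labels. Throughout, $d\ge1$ is an integer.

A *rule* maps a finite multiset $T$ of examples, possibly at random, to a set function $I$ with $I(x)\subseteq\mathbb R$. Any learning algorithm becomes a rule if we shuffle its input. Define
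$$c(T,z)=\mathbb P\big(y\in I(x)\big),\qquad p(T)=\mathbb E_z\,c(T,z),\qquad k(T)=\sum_{z\in T}\big(1-c(T\setminus z,z)\big).$$
The first probability is over the rule's own randomness. Thus $p(T)$ is the true coverage and $k(T)$ is the number of leave-one-out errors. Rules are assumed measurable. When we assert that a procedure exists for an abstract class, we take $\mathcal X$ and $\mathcal Y$ countable, so that measurability is automatic.

**Lemma 3.1.** *Let $\mathcal B_0$ have pseudo-dimension at most $d$.*

1. *There is a deterministic rule that outputs single labels and has $k(T)\le d$ for all noiseless $T$.*
2. *There is a rule that outputs intervals of length $2E$ and has $k(T)\le Cd$ whenever some model in $\mathcal B_0$ fits all of $T$ to within $E$. Here $C$ is an absolute constant.*
3. *For any score $\sigma(T,z)$, consider the full conformal rule. It accepts $z$ when more than $d$ members $z'$ of $T'=T\cup z$ satisfy $\sigma(T',z')\ge\sigma(T',z)$. This rule has $k(T)\le d$ for every $T$.*

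Part 2 covers Assumption A of [19] with $\delta_e=0$, and its intervals are no wider than the band around the best model. Part 3 assumes nothing about the data.

### 3.1 The forward construction

Take a deterministic rule that outputs single labels.

1. For $j=1,\dots,m$, predict the label of $\tilde x^j$, and add the pair to the sample as if it had been observed.
2. Let $\mathcal U$ consist of the resulting vector of predictions.

### 3.2 The backward construction

Take any rule, fix $1\le t\le n$, and put $S_n=S$.

1. For $s=n,\dots,n-t+1$, record $k_s=k(S_s)$. Choose $z\in S_s$ with probability proportional to $c(S_s\setminus z,z)$, and set $S_{s-1}=S_s\setminus z$. If all the weights vanish, choose uniformly.
2. Independently for each $j\le m$, apply the rule to a uniformly chosen one of $S_{n-1},\dots,S_{n-t}$, obtaining $I^j$. Set $\mathcal U=\prod_{j=1}^m I^j(\tilde x^j)$.

For a deterministic rule, step 1 deletes a random example among those covered when left out. We write
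$$\Lambda=\prod_{s=n-t+1}^n\Big(1-\frac{k_s}s\Big),\qquad R=\mathbb P\big(\mathbf u\in\mathcal U\mid S_n,\dots,S_{n-t}\big).$$
The quantity $\Lambda$ is computed from the data. The quantity $R$ is the one we wish to certify.

## 4. Robustness guarantee using joint prediction

Suppose first that there are $q\ge2$ possible labels. Let
$$\Phi_d(n)=\sum_{i=0}^d\binom ni(q-1)^i .$$
This is the largest number of labelings of $n$ points by a class of pseudo-dimension $d$ [12].

**Theorem 4.1.** *Let $\mathcal B_0$ have $q$ labels and pseudo-dimension at most $d$, and let $L\ge1$ be an integer. There is a randomized construction of a set $\mathcal U$ of at most $L$ scenarios such that, for all exchangeable noiseless data,*
$$\mathbb P(\mathbf u\in\mathcal U)\ \ge\ \rho:=\frac1{\Phi_d(n+m)}\sum_{i=0}^d\binom ni(q-1)^i\min\{L,\Phi_{d-i}(m)\}.$$
*For all $n,m,d,q,L$, there is such a class for which no construction guarantees more.*

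With one scenario the minimax probability is $\Phi_d(n)/\Phi_d(n+m)$. It reaches $1$ at $L=\Phi_d(m)$. The next theorem removes the bound on the number of labels.

**Theorem 4.2.** *Let $\mathcal B_0$ have pseudo-dimension at most $d\le n$. For noiseless data, the forward construction with the rule of Lemma 3.1(1) satisfies*
$$\mathbb P(\mathbf u\in\mathcal U)\ \ge\ \binom nd\Big/\binom{n+m}d .$$

Theorem 6.1 shows that this value is exact even for i.i.d. data.

## 5. Robustness guarantee using an arbitrary learning algorithm

The probabilities above are averaged over the training sample. A decision maker has only one sample, and wants a guarantee conditional on it.

**Theorem 5.1.** *For every rule and every distribution, the backward construction satisfies $\mathbb E[\Lambda R^{-t/m}]\le1$, with the convention $0\cdot\infty=0$. Hence, with probability at least $1-\delta$ over the sample and the deletions,*
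$$R\ \ge\ \Bigg(\delta\prod_{s=n-t+1}^n\Big(1-\frac{k_s}s\Big)\Bigg)^{m/t}.$$

If the recorded counts are at most $k$, the certified coverage of each parameter is at least $1-k/(n-t)-\log(1/\delta)/t$. The last term is of order $1/t$, whereas holding out $t$ examples gives order $1/\sqrt t$.

Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 5.2.** *Suppose that, almost surely, $k(T)\le d$ for every subsample $T$ of $S$.*

1. *For $1\le t\le n-d$,*
$$\mathbb E\,R^{-t/m}\ \le\ \binom nd\Big/\binom{n-t}d .$$
2. *For $d/n<\varepsilon<1$ and $t=n-\lfloor d/\varepsilon\rfloor$,*
$$\mathbb P\big(R\le(1-\varepsilon)^m\big)\ \le\ e^{-n\,\mathrm{kl}(d/n,\,\varepsilon)} .$$
*This is at most $\delta$ whenever*
$$n\ \ge\ \frac{d+\sqrt{2d\log(1/\delta)}+\log(1/\delta)}{\varepsilon}.$$

Taking $\varepsilon=\gamma/m$ keeps the probability of infeasibility below $\gamma$.

For noisy data, use Lemma 3.1(3) with $d=\alpha n$. The miscoverage of each parameter is then at most $\alpha+\sqrt{\log(1/\delta)/2n}$ with confidence $1-\delta$, however unstable the score may be. For fixed $\alpha$ and $\delta$, every model is trained on all but $O(\sqrt n)$ examples. Fewer deletions would not suffice, however they were chosen.

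**Proposition 5.3.** *Let $n\ge4$ and $1\le t\le\sqrt n$. There are a distribution and a rule with $k(T)=|T|/2$ for all $T$ such that the following holds with probability at least $1/10$. Every subsample $T$ of size at least $n-t$ has*
$$p(T)\le\frac12-\frac1{300\,t}+\frac3{\sqrt n}.$$

## 6. Optimality of the guarantees

Let $V\sim\mathrm{Beta}(d,n-d+1)$ be the $d$-th smallest of $n$ uniform variables. For integers $r\ge d-n$,
$$\mathbb E(1-V)^r=\binom nd\Big/\binom{n+r}d,\qquad \mathbb P(V>\varepsilon)=\mathbb P\big(\mathrm{Bin}(n,\varepsilon)<d\big).\tag{1}$$

Consider the rounded linear models $x\mapsto\lfloor\beta^Tx\rfloor$, with $x\in\mathbb Z^d$ and $\beta\in\mathbb R^d$. Rounding is monotone, so this class has pseudo-dimension at most $d$. Its noiseless data are also instances of linear regression with noise bounded by $1$.

**Theorem 6.1.** *Let $n\ge d$ and $W<\infty$. Take any procedure that maps $S,\tilde x^1,\dots,\tilde x^m$ to a set $\mathcal U$ whose coordinate projections have diameter at most $W$. Let $R$ be the probability that $\mathbf u\in\mathcal U$, given $S$ and any part of the procedure's randomness. Then, over noiseless distributions for rounded linear models,*
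$$\inf\mathbb E R\le\frac{\binom nd}{\binom{n+m}d},\qquad \sup\mathbb E R^{-t/m}\ge\frac{\binom nd}{\binom{n-t}d}\quad(1\le t\le n-d),$$
$$\sup\mathbb P\big(R<(1-\varepsilon)^m\big)\ \ge\ \mathbb P\big(\mathrm{Bin}(n,\varepsilon)<d\big).$$

So Theorems 4.2 and 5.2(1) are exactly minimax, and widening the sets by any fixed amount does not help.

We now specialize to $m=1$ and single-label predictions. Let $n^*(d,\varepsilon,\delta)$ be the least $n$ such that every binary class of VC dimension at most $d$ can be learned from $n$ noiseless examples, to error at most $\varepsilon$ with confidence $1-\delta$. Predictions may be randomized, and the error averages over that randomization. Let $n_{\mathrm{CG}}$ be the least $n$ with $\mathbb P(\mathrm{Bin}(n,\varepsilon)<d)\le\delta$. This is the sample size of Campi and Garatti [7].

**Theorem 6.2.** *As $d+\log(1/\delta)\to\infty$, we have $n^*/n_{\mathrm{CG}}\to1$, uniformly over $\varepsilon\le1/3$ and $\delta\le1/5$. The same holds for real-valued classes and pseudo-dimension.*

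### 6.1 Insights and Comparison of Main Results

The Beta law in (1) was known as a property of convex programs. Our results show that its positive and negative moments are attainable for every class of dimension $d$, and that no method improves them. The positive moments count the orderings in which all future examples are predicted correctly. The negative moments count such orderings of past examples.

The results have limits. The exact minimax values concern noiseless labels, and for bounded noise with a general class Lemma 3.1(2) loses a constant factor in $d$. The guarantees of Section 5 concern a mixture of models. For single labels, a plurality vote is deterministic but may double the error. Finally, the backward construction needs about $nt$ fits, and we make no efficiency claim for Lemma 3.1 or Theorem 4.1.

## 7. Proofs

We begin with two lemmas. The first is the identity behind both constructions. Let $Z_s$ be the multiset of the first $s$ examples in their original order.

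**Lemma 7.1.** *For exchangeable data and every measurable $G$ with values in $[0,\infty]$,*
$$\mathbb E\big[\Lambda\,G(S_{n-1},\dots,S_{n-t})\big]=\mathbb E\Big[G(Z_{n-1},\dots,Z_{n-t})\prod_{s=n-t+1}^nc(Z_{s-1},z^s)\Big].$$

*Proof.* Fix the sample and a sequence of distinct indices $i_n,\dots,i_{n-t+1}$ to be deleted. The weights at step $s$ sum to $s-k_s$. The probability of this sequence, multiplied by its value of $\Lambda$, is therefore
$$\prod_s\frac{c(S_{s-1},z^{i_s})}{s-k_s}\cdot\frac{s-k_s}s=\frac{\prod_sc(S_{s-1},z^{i_s})}{n(n-1)\cdots(n-t+1)}.$$
If some $s-k_s$ is zero, then $\Lambda$ and the right side both vanish, so the formula still holds.

Multiply by $G$, sum over the $n(n-1)\cdots(n-t+1)$ sequences, and take expectations. By exchangeability, each sequence contributes the same amount as the sequence $i_s=s$. ∎

For $a\in\{0,\dots,q-1\}^N$, let $|a|$ be the number of nonzero entries, and let $M_a(v)=\prod_i\mathbf 1[v_i\ge a_i]$.

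**Lemma 7.2.** *Let $H\subseteq\{0,\dots,q-1\}^N$ be nonempty with pseudo-dimension at most $d$. There is a set $\Delta$ of vectors such that:*

* *the functions $M_a$, $a\in\Delta$, form a basis of $\mathbb R^H$;*
* *$\Delta$ is closed under setting an entry to zero;*
* *$|a|\le d$ for all $a\in\Delta$.*

*Proof.* Introduce variables $X_{i,\theta}$ for $1\le\theta<q$, evaluated at $v$ as $\mathbf 1[v_i\ge\theta]$. They separate points, so monomials in them span $\mathbb R^H$. Order the monomials by degree and then lexicographically. Call a monomial *standard* if it is not a linear combination, on $H$, of earlier ones. The standard monomials form a basis. The order respects multiplication, so divisors of standard monomials are standard.

Since $X_{i,\theta}X_{i,\theta'}=X_{i,\max(\theta,\theta')}$ on $H$, every standard monomial has the form $M_a$. This defines $\Delta$ and gives the first two properties.

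If $|a|=d+1$, some pattern of values of the variables in $M_a$ does not occur on $H$. So a product of $d+1$ factors, each equal to $X_{i,a_i}$ or $1-X_{i,a_i}$, vanishes on $H$. Expanding it expresses $M_a$ through monomials of lower degree. Hence neither $M_a$ nor any multiple of it is standard. ∎

### 7.1 Proof of Lemma 3.1

(1) Fix $s>d$ distinct features, and let $H$ be the set of their labelings by $\mathcal B_0$. Join each $v\in H$ to the $s$ pairs $(i,v_{-i})$, where $v_{-i}$ omits coordinate $i$.

Let $H'\subseteq H$ be finite and nonempty. Relabel its values in increasing order and apply Lemma 7.2. The basis functions with $a_i=0$ depend only on $v_{-i}$, so $v_{-i}$ takes at least that many values on $H'$. Summing over $i$, the set $H'$ has at least
$$\sum_{a\in\Delta}(s-|a|)\ge(s-d)|H'|$$
neighbors. By Hall's theorem we can give each $v$ ownership of $s-d$ of its pairs, with no pair owned twice. The theorem applies to infinite $H$ because each $v$ has finitely many neighbors. Fix one such assignment for every finite set of features.

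Given a sample and a query $x$, the rule returns the label of $x$ if $x$ occurs in the sample. Otherwise it considers the distinct features of the sample together with $x$. It predicts according to the owner of the pair formed by $x$ and the observed labels, and predicts a fixed label if there is no owner.

In a noiseless $T$, an example with a repeated feature is never missed. Any other example is missed only if the true labeling does not own its pair, and there are at most $d$ such pairs. If $T$ has at most $d$ distinct features, the bound is immediate.

(2) We use the following theorem of [3]. For a binary class of VC dimension $D$ and noiseless data, the majority vote of three empirical risk minimizers, trained on independent samples of size $r$, has expected error at most $c_0D/r$.

Given $r$ examples, our rule draws three samples of size $r$ from them with replacement. It fits a model to within $E$ on each, and outputs the median prediction $\pm E$. This interval contains $y$ whenever two of the three bands do. The bands, viewed as subsets of $\mathcal X\times\mathcal Y$, are intersections of sets from two classes of VC dimension at most $d$. So they have VC dimension $D=O(d)$.

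Let $|T|=s\ge2$ and $r=s-1$. Uniform draws from $T$ avoid a given example in all $3r$ trials with probability $(1-1/s)^{3r}\ge e^{-3}$. Conditional on this event, they are uniform draws from the other examples. The cited theorem, applied to the uniform distribution on $T$, gives $e^{-3}k(T)/s\le c_0D/r$. Thus $k(T)=O(d)$.

(3) An example of $T$ is missed exactly when at most $d$ members of $T$, including itself, score at least as high. Apply this to the missed example of lowest score. ∎

### 7.2 Proof of Theorem 4.1

Put $N=n+m$ and identify the labels with $0,\dots,q-1$. Let $H$ be as in Lemma 7.2, and let $A$ be a uniformly random $n$-subset of $\{1,\dots,N\}$. A *fiber* is a class of members of $H$ that agree on $A$. We first show that
$$\mathbb E_A\sum_{\text{fibers }B}\min\{L,|B|\}\ \ge\ \rho\,|H|.\tag{2}$$

Sort the vectors $b\in\{0,\dots,q-1\}^{A^c}$ by $|b|$, breaking ties uniformly at random. Let $\mathcal L$ contain the first $L$ of them, or all of them if there are fewer.

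Consider the functions $M_a$ with $a\in\Delta$ and $a_{A^c}\in\mathcal L$. On each fiber, each of them is a constant multiple of one of the functions $M_b$, $b\in\mathcal L$. They therefore lie in a space of dimension at most $\sum_B\min\{L,|B|\}$. They are linearly independent, so the left side of (2) is at least
$$\sum_{a\in\Delta}\mathbb P(a_{A^c}\in\mathcal L)=\sum_{i=0}^df_i\,g_i .$$
Here $f_i$ counts the $a\in\Delta$ with $|a|=i$, and $g_i=\mathbb P(a_{A^c}\in\mathcal L)$ for any $a$ with $|a|=i$. The sequence $g_i$ is nonincreasing, since adding a nonzero entry cannot decrease $|a_{A^c}|$.

Let $F_i=\binom Ni(q-1)^i$. Since $\Delta$ is closed under zeroing entries, double counting gives $if_i\le(N-i+1)(q-1)f_{i-1}$. So $f_i/F_i$ is also nonincreasing. Chebyshev's sum inequality, with weights $F_i$, gives
$$\frac{\sum_{i\le d}f_ig_i}{|H|}\ \ge\ \frac{\sum_{i\le d}F_ig_i}{\Phi_d(N)}.$$
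The last numerator is the expected number of all vectors $a$ with $|a|\le d$ and $a_{A^c}\in\mathcal L$. Each choice of $a_A$ with $|a_A|=i$ has exactly $\min\{L,\Phi_{d-i}(m)\}$ such extensions. This proves (2).

Now consider a finite zero-sum game. Nature picks $v\in H$. The learner picks, for every $A$ and every fiber, at most $L$ members of that fiber. The learner's payoff is the probability over $A$ that $v$ is picked.

Against a mixed strategy $\mu$, the learner picks the $L$ heaviest members of each fiber. Let $H_\theta=\{v:\mu(v)>\theta\}$. Applying (2) to each $H_\theta$, the payoff is
$$\int_0^\infty\mathbb E_A\sum_B\min\{L,|B\cap H_\theta|\}\,d\theta\ \ge\ \rho\int_0^\infty|H_\theta|\,d\theta=\rho .$$
By the minimax theorem, some randomized strategy achieves $\rho$ against every $v$.

To construct $\mathcal U$, place the $N$ examples in uniformly random positions. By exchangeability, the set $A$ of training positions is uniform and independent of the permuted sequence. Let $H$ be the set of labelings of the permuted features. Play the strategy on the fiber determined by the training labels, and let $\mathcal U$ consist of the test labels of the chosen members.

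For optimality, let $\mathcal X=\{1,\dots,N\}$, and let $\mathcal B_0$ contain the vectors with at most $d$ nonzero entries. Present the features in random order and choose the true model uniformly. If the training labels have $i$ nonzero entries, then $\mathbf u$ is conditionally uniform on $\Phi_{d-i}(m)$ vectors. The average success probability of any construction is therefore at most $\rho$. ∎

### 7.3 Proof of Theorem 4.2

As long as the predictions are correct, the augmented sample equals the true one. So $\mathbb P(\mathbf u\in\mathcal U)=\mathbb E\prod_{s=n+1}^{n+m}c(Z_{s-1},z^s)$. Apply Lemma 7.1 to all $n+m$ examples, with $t=m$ and $G=1$. This probability equals
$$\mathbb E\Lambda\ \ge\ \prod_{s=n+1}^{n+m}\Big(1-\frac ds\Big)=\binom nd\Big/\binom{n+m}d.\qquad∎$$

### 7.4 Proof of Theorem 5.1

Apply Lemma 7.1 with $G=\prod_s1/p(S_{s-1})$ to get
$$\mathbb E\,\frac{\Lambda}{\prod_sp(S_{s-1})}=\mathbb E\prod_{s=n-t+1}^n\frac{c(Z_{s-1},z^s)}{p(Z_{s-1})}\le1.$$
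The inequality holds because each factor has conditional mean at most $1$ given $z^1,\dots,z^{s-1}$. If $p(Z_{s-1})=0$, the factor is zero almost surely.

Given the deletions, the $m$ coverage events are independent. By the inequality of arithmetic and geometric means,
$$R^{t/m}=\Big(\frac1t\sum_sp(S_{s-1})\Big)^t\ \ge\ \prod_sp(S_{s-1}).$$
This proves the first claim. Markov's inequality gives the second. ∎

### 7.5 Proof of Theorem 5.2

We have $\Lambda\ge\prod_s(1-d/s)=\binom{n-t}d/\binom nd$. So part 1 follows from Theorem 5.1.

For part 2, put $J(s)=s\,\mathrm{kl}(d/s,\varepsilon)$ for real $s\ge d/\varepsilon$. Then $J(d/\varepsilon)=0$, and
$$J'(s)=\log\frac{1-d/s}{1-\varepsilon}\ \ge\ \varepsilon-\frac ds\ \ge\ 0.\tag{3}$$
The derivative is increasing. Markov's inequality and part 1 give
$$\mathbb P\big(R\le(1-\varepsilon)^m\big)\le\prod_{s=\lfloor d/\varepsilon\rfloor+1}^n\frac{1-\varepsilon}{1-d/s}=e^{-\sum_sJ'(s)}\le e^{-J(n)}.$$

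Integrating (3) gives $J(n)\ge d\,(w-\log(1+w))$, where $w=n\varepsilon/d-1$. Put $\ell=\log(1/\delta)/d$. Since $e^{\sqrt{2\ell}}\ge1+\sqrt{2\ell}+\ell$, we have $w-\log(1+w)\ge\ell$ whenever $w\ge\sqrt{2\ell}+\ell$. This is the stated condition on $n$. ∎

### 7.6 Proof of Proposition 5.3

Let there be no features, and let the labels be uniform signs. Put $\theta=1/(8t)$. For $T$ of size $s-1$ with sum $\sigma$, include the label $z$ with probability
$$c(T,z)=\frac12-\frac14\Big(z-\frac{\sigma+z}s\Big)\sin\big(\theta(\sigma+z)\big).$$
Deviations from a sample mean sum to zero, so $k(T)=|T|/2$ for all $T$. Averaging over $z$ gives
$$p(T)\le\frac12-\frac14\sin\theta\,\cos(\theta\sigma)+\frac{|\sigma|+1}{4s}.$$

Let $\sigma_n$ be the sum of $S$, and let $\xi=\cos(\theta\sigma_n)$. Then $\mathbb E\xi=\cos^n\theta\ge0$ and $\mathbb E\xi^2=(1+\cos^n2\theta)/2\ge1/2$. Since $(\xi+1)(\xi-\frac14)\le\frac32\mathbf 1[\xi>\frac14]$, we get $\mathbb P(\xi>\frac14)\ge\frac16$. Also, $\mathbb P(|\sigma_n|>4\sqrt n)\le\frac1{16}$.

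So with probability at least $1/10$, every subsample missing at most $t$ examples has $\cos(\theta\sigma)\ge\frac18$, $|\sigma|+1\le6\sqrt n$ and $s\ge n/2$. Finally, $(\sin\theta)/32\ge1/(300t)$. ∎

### 7.7 Proof of Theorem 6.1

Fix large integers $M$ and $K$. Give each example a *level* $a$, uniform on $\{1,\dots,M\}$, and the feature $K^a(1,a,\dots,a^{d-1})$. Draw the true $\beta$ from the standard normal distribution.

Call a level *hard* if it exceeds the $d$-th largest training level and is not itself a training level. Let $\Gamma$ be the fraction of levels that are not hard. As $M\to\infty$, $\Gamma$ converges in distribution to $1-V$.

We claim that a test label at a hard level $a$ lies in its projection of $\mathcal U$ with probability tending to zero as $K\to\infty$. Condition on all the levels and on the procedure's randomness. At most $d-1$ training levels exceed $a$. Let $v$ be the unit coefficient vector of a polynomial of degree less than $d$ whose roots are exactly those levels. Its value $v(a)$ is nonzero.

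Write $\beta=\beta'+\zeta v$, with $\zeta$ standard normal and independent of $\beta'$, and condition on $\beta'$. The training labels above level $a$ do not depend on $\zeta$. Each training label below level $a$ is a monotone step function of $\zeta$, with $O(\tau K^{a-1})$ jumps on $[-\tau,\tau]$ for $\tau\ge1$. Here and below the constants depend on $M,d,n,W$.

So the sample takes $O(\tau K^{a-1})$ values as $\zeta$ ranges over $[-\tau,\tau]$. For each value, covering the test label confines $\zeta$ to an interval of length at most $(W+1)/(K^a|v(a)|)$. The probability of coverage is therefore at most $O(\tau/K)+\mathbb P(|\zeta|>\tau)$. Taking $\tau=\sqrt K$ proves the claim.

There are finitely many configurations of levels. Hence $R\le\Gamma^m+\eta_K$, where $\eta_K\ge0$ and $\mathbb E\eta_K\to0$, the expectation including $\beta$.

Let $\varphi$ be continuous and nondecreasing on $[0,1]$. Let $K\to\infty$ and then $M\to\infty$. An infimum over $\beta$ is at most an average, so
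$$\inf\mathbb E\varphi(R)\ \le\ \mathbb E\varphi\big((1-V)^m\big).$$
Take $\varphi(r)=r$, and then monotone continuous approximations of $-r^{-t/m}$ and of $-\mathbf 1[r<(1-\varepsilon)^m]$. The three claims follow from (1). ∎

### 7.8 Proof of Theorem 6.2

*A lower bound for binary classes.* Let $r$ be a large prime. Consider the indicators of the graphs in $\mathbb F_r^2$ of polynomials of degree less than $d$. Any $d$ points of a graph determine it, so this class has VC dimension at most $d$.

Choose the polynomial $h$ uniformly, and fix $\varepsilon<\varepsilon'<1/2$. Draw each feature uniformly from the graph with probability $\varepsilon'$, and uniformly from the plane otherwise. At a cost of $n/r$ in probability, we may run the learner on the sample in which all draws from the plane are labeled $0$.

Condition on this sample and on the randomness of training, and suppose that fewer than $d$ draws came from the graph. Then $h(a)$ is uniform for all but at most $d$ values of $a$. Let $b$ and $b_h$ be the learner's probability of predicting $1$, averaged over the plane and over the graph respectively. Then $\mathbb Eb_h\le b+d/r$, and the error is at least
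$$\varepsilon'(1-b_h)+(1-\varepsilon')(b-1/r).$$
For large $r$, error at most $\varepsilon$ forces $\varepsilon'b_h\ge(1-\varepsilon')(b+d/r)$. By Markov's inequality, this has conditional probability at most $\varepsilon'/(1-\varepsilon')$.

Let $r\to\infty$ and $\varepsilon'\downarrow\varepsilon$. Since $\varepsilon\le1/3$, the worst-case failure probability is at least $\frac12\mathbb P(\mathrm{Bin}(n,\varepsilon)<d)$.

*Comparing the sample sizes.* Let $n_-$ be the least $n$ with $\mathbb P(\mathrm{Bin}(n,\varepsilon)<d)\le2\delta$. Let $n_+$ be the least $n>d/\varepsilon$ with $J(n)\ge\log(1/\delta)$. By the bound just proved, Lemma 3.1(1) and Theorem 5.2, $n^*$ lies in $[n_-,n_+]$, for binary and for real-valued classes. By Chernoff's bound, so does $n_{\mathrm{CG}}$. It remains to show that $n_+/n_-\to1$.

A binomial variable has a median no larger than its mean rounded up, so $n_-\varepsilon>d-1$. Also, $(1-\varepsilon)^{n_-}\le2\delta$. Hence $n_-\varepsilon\to\infty$. Put $n_1=n_-+\lceil1/\varepsilon\rceil$, so that $n_1>d/\varepsilon$ and $n_1/n_-\to1$. The standard entropy bound for binomial coefficients gives
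$$e^{-J(n_1)}\le\sqrt{8d}\;\mathbb P\big(\mathrm{Bin}(n_1,\varepsilon)=d\big)\le\sqrt{8d}\;\frac{3n_1\varepsilon}{2d}\;\mathbb P\big(\mathrm{Bin}(n_1,\varepsilon)=d-1\big)\le9n_1\varepsilon\,\delta .$$
For fixed $\eta>0$, inequality (3) gives
$$J\big((1+\eta)n_1\big)-J(n_1)\ \ge\ n_1\varepsilon\,\big(\eta-\log(1+\eta)\big).$$
This eventually exceeds $\log(9n_1\varepsilon)$. From then on $n_+\le\lceil(1+\eta)n_1\rceil$. ∎

## 8. Conclusion

We determined the best probability with which an uncertainty set learned from noiseless data can contain $m$ predicted parameters, and the asymptotically exact sample size for a guarantee conditional on the data. Both agree with the law of convex scenario optimization, although neither needs convexity. The deletion procedure that gives the conditional guarantee applies to any learning algorithm and any distribution. We do not know whether the binomial tail in Theorem 6.1 can be attained exactly, or whether Theorem 6.2 holds for deterministic predictions.

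## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. *COLT*, 2023.
2. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
3. I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.
4. R. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.
5. M. Bian, R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 2023.
6. A. Blum, A. Kalai, J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.
7. M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.
8. M. C. Campi, S. Garatti. Compression, generalization and learning. *JMLR*, 2023.
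9. U. Gazin, R. Heller, E. Roquain, A. Solari. Powerful batch conformal prediction for classification. arXiv:2411.02239.
10. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
11. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
12. D. Haussler, P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 1995.
13. D. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.
14. Y. Lee, E. Tchetgen Tchetgen, E. Dobriban. Batch predictive inference. arXiv:2409.13990.
15. R. Liang, R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics*, 2025.
16. M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
17. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
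18. B. Rubinstein, P. Bartlett, J. H. Rubinstein. Shifting: one-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences*, 2009.
19. T. Tulabandhula, C. Rudin. Robust optimization using machine learning for uncertainty sets. arXiv:1407.1097.
20. V. Vovk. On-line confidence machines are well-calibrated. *FOCS*, 2002.
21. V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.
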